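# The Price of Hyperedge Size: Time–Sample Tradeoffs for Tensor-Based Hypergraph Neural Networks under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-based hypergraph neural networks multiply the embeddings of the $M$ nodes in a hyperedge. Margin bounds certify such a network once it has been found, but they do not say how many examples an efficient learner needs. We answer this question for networks with one pooling layer, bounded embeddings and any width. With $d$-dimensional features, a polynomial-time learner needs $O(d^{M/2}\log d)$ examples under every distribution. Time $d^{O(\ell)}$ lowers this to $O(d\,(d/\ell)^{M/2-1}\log d)$. When the inputs share $N$ nodes, have $K$ hyperedges and place each node in at most $R$ of them, the bound holds with $d=N$ and improves by the factor $R/K$. Regular hypergraphs are therefore learned in polynomial time from $O(N^{M/2-1}\log N)$ examples, and regular graphs from $O(\log N)$. The exponents are optimal under the noisy XOR hypothesis. The proof combines a perturbation bound in which only half of the weights move at a time with a cumulant-based regularization of the features.

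## 1 Introduction

Much web data records groups, such as the authors of a paper, the items in a basket or the participants in a thread. Hypergraph neural networks (HyperGNNs) learn from such data by pooling the node embeddings within each hyperedge. Set-based models such as AllDeepSets [4] add transformed embeddings. Tensor-based models such as T-MPHN [2] and THNN [3] multiply them, so larger hyperedges produce interactions of higher order.

Wang, Arce and Tong [1] studied how hypergraph structure affects the generalization of these models. Their PAC-Bayes bound for T-MPHN does not involve the hyperedge size $M$. They leave THNN open, because a weight perturbation passes through its pooling layer multiplicatively [1, Remark 7]. Bounds of this kind also presuppose that a network with a good margin has been found. They leave unanswered how much data is needed to obtain a good classifier in a given amount of time.

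We determine this amount for one pooling layer. The hyperedge size appears in the exponent, and its cost is computational: with unlimited time, the number of examples is nearly linear in the feature dimension for every fixed $M$. Our contributions are as follows.

- We prove a one-sided perturbation bound that an efficient algorithm attains (Lemma 1). The weights are split into two groups, and no term involves perturbing both.
- We give a time–sample tradeoff for THNN pooling, for even and odd $M$ (Theorem 1). The features may be arbitrary vectors, and the hyperedges of an example may depend on each other arbitrarily. Bounds for T-MPHN pooling and AllDeepSets follow (Theorems 2 and 3).
- We show that the exponents, including the gain from having many hyperedges per example, are optimal under the noisy XOR hypothesis (Theorem 4).

The upper bounds are unconditional. The learner is improper: it competes with the best network, but its output is not itself a network.

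**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results with proof sketches, and Section 5 discusses their scope. Complete proofs are in the Appendix.

## 2 Related Works

**Generalization of GNNs and HyperGNNs.** PAC-Bayes bounds [1, 5] and VC bounds [6] control the gap between training and test error. Recent work also studies expressivity hierarchies for HyperGNNs [7]. These analyses do not provide an efficient learning algorithm.

**Learning tensors.** Barak and Moitra [8] obtained the exponent $M/2$ for completing a tensor from uniformly random entries. The subexponential tradeoff is due to Raghavendra, Rao and Schramm [9] for random constraints. It was later derived for tensor PCA from Kikuchi matrices [10] and bosonic operators [11].

The closest results are the semirandom refutation algorithms of [12, 13, 14], in which the set of entries is arbitrary. Combined with the reduction from learning to refutation [15], they give our exponents in the special case of one-hot features and one hyperedge per example. For odd $M$ they decompose the hypergraph according to its frequent sub-tuples. With general features the obstruction is a subspace, and a single tuple can lie partly inside it. To our knowledge, the exponent $M/2$ for odd $M$ was not known for arbitrary features, even in polynomial time with $M=3$.

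**Many hyperedges with one label.** Assigning one sign to a whole matching is the setting of lower bounds for locally decodable codes [16, 17, 18, 19]. Those results concern one-hot features and do not restrict running time.

**Borrowed techniques.** Our matrix potential comes from Tropp's use of Lieb's theorem [20], and its use for online prediction from Foster, Rakhlin and Sridharan [21]. The operators in Lemma 1 follow the ideas of [10, 11, 16]. Applying Cauchy–Schwarz to the odd mode is standard in refutation [8, 22]. Introducing new variables for frequent structure is adapted from [13, 18]. The use of random constraint problems to prove sample lower bounds for efficient learners follows Daniely, Linial and Shalev-Shwartz [23].

## 3 Preliminaries

Throughout, $M\ge2$ is fixed, $k=\lfloor M/2\rfloor$ and $d\ge2$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $M$. We write $\|\cdot\|$ for Euclidean and spectral norms. Running times count real arithmetic operations, and symmetric eigendecomposition counts as polynomial time.

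### 3.1 Hypergraphs

An input $A$ is a hypergraph with $K\ge1$ hyperedges, each of size at most $M$, and node features $x_v\in\mathbb R^d$ with $\|x_v\|\le1$. Each node lies in at most $R$ hyperedges.

Choose a uniformly random hyperedge $e$ and a uniformly random surjection $[M]\to e$. This lists $M$ nodes $v_1,\dots,v_M$, padding small hyperedges by repetition as in [2]. Let $\mu_A$ be the distribution of their feature tuple $\omega=(x_1,\dots,x_M)$. The **overlap** of $A$ is
$$\rho(A)=\max_{j\in[M]}\big\|\mathbb E_{\mu_A}x_jx_j^\top\big\|\le1 .$$

In the **shared-node setting**, all inputs use the node set $[N]$ and $x_v$ is the $v$-th basis vector, so $d=N$. The matrices above are then diagonal, and $\rho(A)\le R/K$. Always $R/K\ge1/N$, and a regular $M$-uniform hypergraph on $[N]$ has $R/K=M/N$.

### 3.2 Hypergraph classification

Examples $(A,y)$ with $y\in\{\pm1\}$ are drawn independently from an arbitrary distribution $\mathcal D$. For a classifier $\hat h$, a real-valued function $f$ and a margin $\gamma>0$, put
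$$\mathcal L_{\mathcal D}(\hat h)=\Pr[\hat h(A)\ne y],\qquad \mathcal L^\gamma_{\mathcal D}(f)=\mathbb E\,\big(1-yf(A)/\gamma\big)_+ .$$
A learner receives $m$ examples and may be randomized. Its running time includes the evaluation of $\hat h$ on a test input.

## 4 Learning Performance of Tensor-Based HyperGNNs

### 4.1 The analytical framework

We first consider prediction in rounds. In round $t$ the learner sees $A_t$, predicts $\hat y_t$ and then sees $y_t$. Put $g_t=y_t\mathbf 1[\hat y_t\ne y_t]$. As in the analysis of the perceptron, every $f$ satisfies
$$\sum_t \mathbf 1[\hat y_t\ne y_t]\le\sum_t\big(1-y_tf(A_t)/\gamma\big)_++\frac1\gamma\sum_tg_tf(A_t). \tag{1}$$
It therefore suffices to keep the last sum small. Fix an integer $\ell\ge1$, which will control the running time.

**Definition 1 (Perturbation norm).** Expand a polynomial as $F(\alpha^*+\delta)=\sum_{j\ge0}\langle F_j,\delta^{\otimes j}\rangle$ with symmetric tensors $F_j$. Set
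$$\|F\|_{\alpha^*}^2=\sum_{j\ge0}\ell^{-j}\|F_j\|_F^2 .$$

This Hilbert norm measures the response of $F$ to a perturbation of variance $1/\ell$ per coordinate. A **game** consists of a rate $\lambda>0$ and, in each round $t$, a polynomial $F_t(\alpha,\beta)$ that the learner can compute before predicting.

**Lemma 1 (One-sided perturbation bound).** *Consider $O(1)$ games whose polynomials have degree $O(1)$ in $d^{O(1)}$ variables. There is a prediction rule, taking time $d^{O(\ell)}$ per round, with the following guarantee. In every game, for every $t$ and all $\alpha^*,\beta^*$ of norm $O(1)$,*
$$\sum_{s\le t}g_sF_s(\alpha^*,\beta^*)\lesssim\lambda\sum_{s\le t}\Big(\|F_s(\cdot,\beta^*)\|_{\alpha^*}^2+\|F_s(\alpha^*,\cdot)\|_{\beta^*}^2\Big)+\frac{\ell\ln d}{\lambda}.$$

*Proof sketch.* Represent the variables $\alpha$ by multiplication operators on polynomials of degree $\ell$, and the variables $\beta$ by their adjoints. An adjoint acts on an evaluation functional without any fluctuation, so only one group of variables contributes at a time. A matrix potential turns this into a prediction rule. ∎

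**Remark 1.** The term $\ell\ln d$ plays the role of the KL divergence in a PAC-Bayes bound. Perturbing all $M$ factors of a product, each with weight norm $B$, would give a variance of order $(B^2/\ell)^M$. For even $M$, Lemma 1 halves this exponent directly. Odd $M$ requires the additional ideas of the next subsection.

### 4.2 THNN

THNN pools a hyperedge by an outer product of features, followed by a weight tensor in CP form [3]. Each channel is thus a product of linear forms. We consider one such layer with a linear mean readout.

A **channel** is a tuple $w=(w_1,\dots,w_M)$ with $\|w_j\|\le B$ and bounded embeddings. The latter means that, for $\mathcal D$-almost every $A$, every tuple in the support of $\mu_A$ has $|\langle w_j,x_j\rangle|\le1$ for all $j$. Put
$$\phi_S(\omega)=\prod_{j\in S}\langle w_j,x_j\rangle,\qquad f_w(A)=\mathbb E_{\mu_A}\phi_{[M]} .$$
The class $\mathcal F_B$ consists of the finite sums $\sum_ca_cf_{w^{(c)}}$ with $\sum_c|a_c|\le1$. The number of channels is unrestricted.

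The learner preprocesses a finite **pool** of unlabelled inputs, each of overlap at most $\rho$. Let $\pi$ be the average of $\mu_A$ over the pool, and let $q=B^2/\ell$. A vector-valued map $\psi$ on the support of $\pi$ has **order** $i$ if
$$\|\psi(\omega)\|^2\lesssim q^i\ \text{ for all }\omega,\qquad \|\mathbb E_{\mu_A}\psi\psi^\top\|\lesssim\rho q^i\ \text{ for all }A\text{ in the pool}.$$

Correlations between the nodes of a hyperedge can concentrate the perturbation of $\phi_S$ in a few directions. The next lemma replaces $\phi_S$ by a polynomial with the same value whose perturbation is spread out.

**Lemma 2 (Regularization).** *From the pool alone one can compute in polynomial time, for every nonempty $S\subseteq[M]$ with $|S|\le k$:*

- *a map $\psi_S$ of order $|S|$ and dimension $O(d^{|S|})$ with $\mathbb E_\pi\psi_S\psi_S^\top\preceq I/\ell$;*
- *polynomials $P_S(\omega;\alpha)$ of degree at most $|S|$ in a common vector $\alpha$ of $O(d^k)$ variables.*

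*For every channel $w$ there are a point $\alpha^*$ of norm $O(1)$ and linear maps $\Gamma_U$ of norm $O(1)$ such that*
$$P_S(\omega;\cdot)=\phi_S(\omega)+\sum_{\emptyset\ne U\subseteq S}\phi_{S\setminus U}(\omega)\,\Gamma_U\psi_U(\omega). \tag{2}$$
*Here $\Gamma_U$ takes values in the polynomials of degree at most $|U|$ that vanish at $\alpha^*$, with the norm $\|\cdot\|_{\alpha^*}$.*

*Proof sketch.* Induct on $|S|$. The moment–cumulant formula assembles the polynomials of the proper subsets into one that has all the required lower-order terms. We project away the high-variance directions of its top term and represent the removed part by new variables. ∎

**Theorem 1.** *Let $B\ge1$ and $0<\rho\le1$, and let $\ell$ be an integer with $1\le\ell\le\rho^{1/k}B^2$. There is a learner whose running time is $d^{O(\ell)}$ times a polynomial in the size of the data, with the following guarantee. For every $\mathcal D$ with $\rho(A)\le\rho$ almost surely, every $f\in\mathcal F_B$ and every $\gamma>0$,*
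$$\mathbb E\,\mathcal L_{\mathcal D}(\hat h)\le\mathcal L^\gamma_{\mathcal D}(f)+O\!\left(\sqrt{\frac{\rho\,B^M\,\ell^{\,1-M/2}\,\ln d}{\gamma^2m}}\right).$$

*Proof sketch.* Split the modes into two blocks of size $k$ and, for odd $M$, one remaining mode. Cauchy–Schwarz in that mode bounds the last sum in (1) by the norm of an accumulated vector. One game controls the growth of its squared norm. By (2), the perturbation terms of this game involve $O(1)$ further accumulated vectors. Each of these is controlled by a game of its own, using the covariance bound $I/\ell$. ∎

**Corollary 1.** *Drop all bounds on $\|x_v\|$ and $\|w_j\|$, keeping only bounded embeddings. For every integer $1\le\ell\le d$, the conclusion of Theorem 1 holds with $\rho B^M$ replaced by $d^{M/2}$.*

**Remark 2.** The perceptron on the tensor features $\mathbb E_{\mu_A}[x_1\otimes\cdots\otimes x_M]$ has the complexity term $\rho B^{2M}$. Theorem 1 with $\ell=1$ replaces this by $\rho B^M\ln d$. The proof uses only the distribution $\mu_A$. It therefore also covers weighted hyperedges, and messages that multiply $M-1\ge2$ factors, with $M-1$ in place of $M$.

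### 4.3 T-MPHN

T-MPHN multiplies row-normalized embeddings coordinatewise [2]. In the shared-node setting we allow arbitrary embeddings $H_v\in\mathbb R^h$ with $\|H_v\|\le1$. They may come from an encoder of any size, provided they depend only on the node $v$. One pooling layer with a linear readout computes
$$f(A)=\mathbb E_{\mu_A}\sum_{c=1}^ha_c\prod_{j=1}^MH_{v_j,c},\qquad\|a\|_\infty\le1. \tag{3}$$

**Theorem 2.** *Suppose that $R/K\le\rho\le1$ for all inputs, and let $1\le\ell\le\rho^{1/k}N$. The learner of Theorem 1 with $B=\sqrt N$ satisfies, for every width $h$, every $f$ of the form (3) and every $\gamma>0$,*
$$\mathbb E\,\mathcal L_{\mathcal D}(\hat h)\le\mathcal L^\gamma_{\mathcal D}(f)+O\!\left(\sqrt{\frac{\rho\,N^{M/2}\,\ell^{\,1-M/2}\,\ln N}{\gamma^2m}}\right).$$

**Remark 3.** Row normalization is what removes the width, since it is the hypothesis of the multilinear Grothendieck inequality. The polynomial-time choice $\ell=1$ is always allowed, because $\rho\ge1/N$.

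### 4.4 AllDeepSets

Again in the shared-node setting, let $H_v\in[-1,1]^h$ be arbitrary. Let $\Phi:[-1,1]^{hM}\to[-1,1]$ be $\Lambda$-Lipschitz for the sup norm, and put
$$f(A)=\mathbb E_{\mu_A}\Phi(H_{v_1},\dots,H_{v_M}). \tag{4}$$
On uniform hypergraphs this includes the node-to-hyperedge step of AllDeepSets, followed by a mean readout.

**Theorem 3.** *Under the assumptions of Theorem 2, the same learner satisfies, for every $f$ of the form (4) and all $\gamma,\varepsilon>0$,*
$$\mathbb E\,\mathcal L_{\mathcal D}(\hat h)\le\mathcal L^\gamma_{\mathcal D}(f)+\varepsilon+C\sqrt{\frac{\rho\,N^{M/2}\,\ell^{\,1-M/2}\,\ln N}{m}},$$
*where $C$ depends only on $M,h,\Lambda,\gamma,\varepsilon$.*

### 4.5 Lower bound

Let $w\in\{\pm1\}^N$ be uniformly random and hidden. A **planted sample** is a pair $(e,y)$, where $e$ is a uniformly random $M$-subset of $[N]$ and $y$ is $\prod_{v\in e}w_v$, flipped with probability $1/50$. In a **null sample**, $y$ is an independent uniform sign.

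**Noisy XOR hypothesis.** *Let $M\ge3$, $0\le\delta<1$ and $\varepsilon>0$. No algorithm running in time $N^{O(N^\delta)}$ distinguishes $N^{M/2-\delta(M/2-1)-\varepsilon}$ planted samples from as many null samples with advantage $1/5$ for all large $N$.*

Assumptions of this kind go back to Feige and Alekhnovich [24, 25]. The exponent agrees with the known sum-of-squares lower bounds [26]. The case $\delta=0$ concerns polynomial time.

**Theorem 4.** *Assume the noisy XOR hypothesis. Fix $M\ge3$, $0\le\delta<1$, $\varepsilon>0$ and an efficiently computable $K=K(N)\le N$. Consider the distributions on $M$-uniform hypergraphs on $[N]$, with $K$ hyperedges and $R\le\lceil\ln^2N\rceil$, for which a single channel with $\pm1$ embeddings has $\mathcal L^1_{\mathcal D}\le1/20$. No learner running in time $N^{O(N^\delta)}$ has expected error at most $1/4$ on all of them, for all large $N$, with*
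$$m\le N^{M/2-\delta(M/2-1)-\varepsilon}/K .$$

*Proof sketch.* Collect $K$ samples with the same sign into one hypergraph, and use that sign as its label. The label can be predicted only in the planted case. ∎

### 4.6 Discussion

Table 1 summarizes the results. Taking $\ell=\lceil N^\delta\rceil$, Theorem 4 matches the shared-node bounds up to $N^{o(1)}$ throughout their range. With $K=1$ it also matches the first two rows at $\rho=1$.

**Table 1.** Sufficient numbers of examples at fixed margin and accuracy, omitting one logarithm.

| Model | Polynomial time | Time $d^{O(\ell)}$ |
|---|---|---|
| THNN, weight norms at most $B$ | $\rho B^M$ | $\rho B^M\ell^{1-M/2}$ |
| THNN, no norm bound | $d^{M/2}$ | $d\,(d/\ell)^{M/2-1}$ |
| T-MPHN or AllDeepSets, shared nodes | $(R/K)N^{M/2}$ | $(R/K)\,N\,(N/\ell)^{M/2-1}$ |
| The same, regular hypergraphs | $N^{M/2-1}$ | $(N/\ell)^{M/2-1}$ |

At $\rho=1$ and $\ell=N$ the bound is $O(N\log N)$ for every $M$. This is the statistical limit up to the logarithm, because the one-hyperedge inputs $\{1,\dots,M-1,v\}$ with $v\ge M$ are shattered with margin $1$. The growth of the exponent with $M$ is therefore a cost of efficient computation. The factor $R/K$ shows that structure can also help: spreading an example over $K$ disjoint hyperedges divides the required number of labels by $K$.

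## 5 Conclusion and Further Discussions

We have given a distribution-free time–sample tradeoff for HyperGNNs with one pooling layer, with exponents that are optimal under the noisy XOR hypothesis.

**Hyperedge prediction.** Classifying a single candidate hyperedge is the case $K=1$. Corollary 1 then learns CP models with bounded factors from $O(d^{M/2}\log d)$ rank-one measurements in polynomial time, whatever the joint distribution of the factors.

**Future works.** Three questions remain. First, we do not determine the exponent for several nonlinear propagation steps. Second, we do not know whether gradient descent on the network itself attains these rates. Third, for odd $M$ and small overlap, our range of $\ell$ stops before the point corresponding to the coding bounds of [17, 18, 19].

# Appendix

## A Tools

We use three published results.

**(T1) Lieb's theorem** (see [20]). For symmetric $H$, the map $X\mapsto\operatorname{tr}\exp(H+\ln X)$ is concave on positive definite matrices.

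**(T2) Approximate John position** [27]. Given a finite set $X\subset\mathbb R^d$, one can compute in polynomial time a distribution on $X$ whose second-moment matrix $G$ has range $\operatorname{span}X$ and satisfies $x^\top G^+x\le2d$ for all $x\in X$.

**(T3) The Blei–Tonge inequality** (see [28]). There is a constant $C_M$ such that, for every real tensor $T$ indexed by $[N]^M$ and all vectors $H^j_v\in\mathbb R^h$ of norm at most $1$,
$$\Big|\sum_{v_1,\dots,v_M}T_{v_1\dots v_M}\sum_c\prod_jH^j_{v_j,c}\Big|\le C_M\max_{w_1,\dots,w_M\in\{\pm1\}^N}\Big|\sum_{v_1,\dots,v_M}T_{v_1\dots v_M}\prod_jw_{j,v_j}\Big| .$$

We also use two elementary facts. Tensor products carry the Hilbert norm.

**(T4)** For random vectors $\psi$ and $\zeta$,
$$\|\mathbb E[\psi\otimes\zeta]\|^2\le\|\mathbb E\psi\psi^\top\|\;\mathbb E\|\zeta\|^2 .$$
Indeed, for each coordinate $\zeta_i$ and each unit vector $a$, Cauchy–Schwarz gives $(\mathbb E\langle a,\psi\rangle\zeta_i)^2\le\|\mathbb E\psi\psi^\top\|\,\mathbb E\zeta_i^2$. Maximize over $a$ and sum over $i$.

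**(T5)** On polynomials of degree $O(1)$ with the norm $\|\cdot\|_{\alpha^*}$, the linear map $F\otimes G\mapsto FG$ has norm $O(1)$. On components of degrees $i$ and $j$ it is symmetrization, which is a contraction. The weights $\ell^{-i}$ and $\ell^{-j}$ multiply to $\ell^{-(i+j)}$, and there are $O(1)$ pairs $(i,j)$.

## B Proofs

### B.1 Proof of Lemma 1

**Step 1: a matrix potential.** Suppose that a symmetric $D\times D$ matrix $X_t$ is known before the prediction in round $t$. Put $\Xi_t=\sum_{s\le t}(g_sX_s-\tfrac12g_s^2X_s^2)$. By (T1), the inequality $\ln\cosh X\preceq X^2/2$ and the monotonicity of $\operatorname{tr}\exp$,
$$\frac12\sum_{\sigma=\pm1}\operatorname{tr}\exp\big(\Xi_{t-1}-\tfrac12X_t^2+\sigma X_t\big)\le\operatorname{tr}\exp\big(\Xi_{t-1}-\tfrac12X_t^2+\ln\cosh X_t\big)\le\operatorname{tr}\exp\Xi_{t-1}.$$
Let $\sigma$ give the smaller term on the left, with ties broken by a fixed rule, and predict $-\sigma$. Then $g_t\in\{0,\sigma\}$, so $\operatorname{tr}\exp\Xi_t\le D$ for all $t$. Every unit vector $\xi$ therefore satisfies
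$$\sum_{s\le t}g_s\,\xi^\top X_s\xi\le\frac12\sum_{s\le t}\|X_s\xi\|^2+\ln D. \tag{5}$$

**Step 2: multiplication operators.** Pad both groups to $n_0=d^{O(1)}$ variables, and let $r=O(1)$ bound the degrees. Let $\mathcal H_i$ be the space of homogeneous polynomials of degree $i$ in $(z_0,z)\in\mathbb R^{1+n_0}$, with the Frobenius inner product of their symmetric coefficient tensors. Then $\langle G,a^{\otimes i}\rangle=G(a)$. In any orthonormal coordinates the monomials are orthogonal, and the monomial with exponent vector $\nu$ has squared norm $\nu!/i!$.

For a polynomial $F(\alpha)$ of degree at most $r$, let $\mathsf M_F:\mathcal H_\ell\to\mathcal H_{\ell+r}$ be multiplication by $z_0^rF(z/z_0)$. Put $s_a=(1+\|\alpha^*\|^2)^{1/2}$ and $a=(1,\alpha^*)/s_a$. We claim that
$$\mathsf M_F^\top a^{\otimes(\ell+r)}=s_a^{-r}F(\alpha^*)\,a^{\otimes\ell},\qquad\|\mathsf M_Fa^{\otimes\ell}\|\lesssim\|F\|_{\alpha^*}. \tag{6}$$
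The first identity follows by pairing both sides with any $G\in\mathcal H_\ell$. For the second, write
$$z_0^rF(z/z_0)=\sum_{j\le r}G_j,\qquad G_j=z_0^{r-j}\big\langle F_j,(z-z_0\alpha^*)^{\otimes j}\big\rangle .$$
The linear map $(z_0,z)\mapsto z-z_0\alpha^*$ has norm $s_a$, so $\|G_j\|\le s_a^j\|F_j\|_F$. This map also vanishes at $a$. Choose orthonormal coordinates with $a$ as the first axis. Every monomial of $G_j$ then has some degree $i\ge j$ in the other coordinates. Multiplying it by the $\ell$-th power of the first coordinate scales its squared norm by
$$\frac{(\ell+r-i)!}{(\ell+r)!}\cdot\frac{r!}{(r-i)!}\le r!\,\ell^{-j}.$$
Summing over monomials and using the triangle inequality over $j$ proves (6).

**Step 3: two groups of variables.** For $F(\alpha,\beta)=F'(\alpha)F''(\beta)$ define $\mathsf Y(F)=\mathsf M_{F'}\otimes\mathsf M_{F''}^\top$, and extend linearly. Define $b$ and $s_b$ from $\beta^*$ as in Step 2, and put
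$$\xi_1=a^{\otimes\ell}\otimes b^{\otimes(\ell+r)},\qquad\xi_2=a^{\otimes(\ell+r)}\otimes b^{\otimes\ell}.$$
By (6) and linearity,
$$\mathsf Y(F)\xi_1=s_b^{-r}\big(\mathsf M_{F(\cdot,\beta^*)}a^{\otimes\ell}\big)\otimes b^{\otimes\ell},\qquad \mathsf Y(F)^\top\xi_2=s_a^{-r}a^{\otimes\ell}\otimes\big(\mathsf M_{F(\alpha^*,\cdot)}b^{\otimes\ell}\big).$$
Let $X(F)=\begin{pmatrix}0&\mathsf Y(F)^\top\\ \mathsf Y(F)&0\end{pmatrix}$ and $\xi=(\xi_1,\xi_2)/\sqrt2$. Then
$$\xi^\top X(F)\xi=(s_as_b)^{-r}F(\alpha^*,\beta^*),\qquad\|X(F)\xi\|^2\lesssim\|F(\cdot,\beta^*)\|^2_{\alpha^*}+\|F(\alpha^*,\cdot)\|^2_{\beta^*}.$$

Run Step 1 on the direct sum, over the games, of the matrices $\lambda X(F_t)$. These do not depend on $\alpha^*$ or $\beta^*$, and their total dimension is $d^{O(\ell)}$. Apply (5) with $\xi$ supported on the block of one game, and use $(s_as_b)^r=O(1)$. ∎

### B.2 Proof of Lemma 2

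Order is preserved by linear contractions and by direct sums of $O(1)$ maps. Orders add under tensor products, because $\psi\psi^\top\otimes\psi'\psi'^\top\preceq\|\psi'\|^2\,\psi\psi^\top\otimes I$.

We induct on $|S|$ and write $E_U=\Gamma_U\psi_U$ and $E_\emptyset=1$. Each step adds at most two blocks of variables to $\alpha$, and each block of $\alpha^*$ will have norm at most $1$.

**Step 1: a preliminary polynomial.** We construct $\tilde P$, a map $\tilde\psi$ of order $|S|$ and a map $\tilde\Gamma$ of norm $O(1)$ such that
$$\tilde P=\phi_S+\sum_{\emptyset\ne U\subsetneq S}\phi_{S\setminus U}E_U+\tilde\Gamma\tilde\psi. \tag{7}$$
Both $\tilde P$ and $\tilde\psi$ will be independent of $w$, and the values of $\tilde\Gamma$ will vanish at $\alpha^*$.

For $S=\{j\}$, add a block $\alpha_j^0$ with $\alpha_j^{0*}=w_j/B$. Take
$$\tilde P=B\langle\alpha^0_j,x_j\rangle,\qquad\tilde\psi=\sqrt q\,x_j,\qquad\tilde\Gamma\zeta=\sqrt\ell\,\langle\alpha_j^0-\alpha_j^{0*},\zeta\rangle .$$
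Then $\tilde\Gamma$ is an isometry and (7) holds.

For $|S|\ge2$, let $\sigma$ range over the partitions of $S$ with at least two blocks, and put $c_\sigma=(-1)^{|\sigma|}(|\sigma|-1)!$. Define
$$\tilde P=\sum_\sigma c_\sigma\prod_{U\in\sigma}P_U,\qquad\tilde\psi=\bigoplus_\sigma\bigotimes_{U\in\sigma}\psi_U .$$
To verify (7), take commuting symbols $t_j$ with $t_j^2=0$ for $j\in S$, and write $t_U=\prod_{j\in U}t_j$. Put
$$E=\sum_{U\subsetneq S}E_Ut_U,\qquad G=E\prod_{j\in S}\big(1+\phi_{\{j\}}t_j\big).$$
By the induction hypothesis, the coefficient of $t_U$ in $G$ is $P_U$ for $\emptyset\ne U\subsetneq S$. The coefficient of $t_S$ is $G_S=\sum_{U\subsetneq S}\phi_{S\setminus U}E_U$.

The formal logarithms satisfy $\log G=\log E+\sum_j\phi_{\{j\}}t_j$. Since $|S|\ge2$, their coefficients of $t_S$ agree. Expanding the logarithms gives
$$G_S-\tilde P=-\sum_\sigma c_\sigma\prod_{U\in\sigma}E_U .$$
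By (T5), the sum on the right equals $\tilde\Gamma\tilde\psi$ for a linear map $\tilde\Gamma$ of norm $O(1)$ whose values vanish at $\alpha^*$. This proves (7).

**Step 2: removing the high-variance directions.** Let $\Sigma=\mathbb E_\pi\tilde\psi\tilde\psi^\top$, and let $\Pi$ be its spectral projection onto the eigenvalues larger than $1/\ell$. Put
$$\chi=\Sigma^{-1/2}\Pi\tilde\psi,\qquad\psi_S=(I-\Pi)\tilde\psi+\chi/\sqrt\ell,$$
where the inverse is taken on the range of $\Pi$. Then $\mathbb E_\pi\chi\chi^\top=\Pi$. The map $\psi_S$ is a contraction of $\tilde\psi$, so it has order $|S|$. Moreover,
$$\mathbb E_\pi\psi_S\psi_S^\top=(I-\Pi)\Sigma+\Pi/\ell\preceq I/\ell .$$

For a function $F$ of $\omega$ with values in any vector space, define
$$(\mathcal PF)(\omega)=\mathbb E_{\omega'\sim\pi}\big[\langle\chi(\omega),\chi(\omega')\rangle F(\omega')\big].$$
A direct computation gives $\mathcal P\tilde\psi=\Pi\tilde\psi$. Add a block $\alpha_S$ with $\alpha_S^*=\mathbb E_\pi[\chi\phi_S]$, which has norm at most $1$ by (T4). Define
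$$P_S=\tilde P-\mathcal P\tilde P+\langle\chi,\alpha_S\rangle .$$
This polynomial does not depend on $w$. Since $\mathcal P\phi_S=\langle\chi,\alpha^*_S\rangle$, equation (7) yields (2) with the top term
$$E_S=\tilde\Gamma(I-\Pi)\tilde\psi+\langle\chi,\alpha_S-\alpha_S^*\rangle-\sum_{\emptyset\ne U\subsetneq S}\Gamma_U\,\mathbb E_\pi\big[\phi_{S\setminus U}\psi_U\chi^\top\big]\,\chi .$$

We have $(I-\Pi)\tilde\psi=(I-\Pi)\psi_S$ and $\chi=\sqrt\ell\,\Pi\psi_S$. The first two terms are thus linear images of $\psi_S$ under maps of norm $O(1)$. For the last term, Cauchy–Schwarz, $|\phi_{S\setminus U}|\le1$ and $\mathbb E_\pi\psi_U\psi_U^\top\preceq I/\ell$ give
$$\big\|\mathbb E_\pi[\phi_{S\setminus U}\psi_U\chi^\top]\big\|\le\ell^{-1/2},$$
which cancels the factor $\sqrt\ell$ in $\chi$. Hence $E_S=\Gamma_S\psi_S$ with $\|\Gamma_S\|=O(1)$, and all values of $\Gamma_S$ vanish at $\alpha^*$. The bounds on degrees, dimensions and running time follow from the construction. ∎

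### B.3 Proof of Theorem 1

Let $n=\lfloor(m+1)/2\rfloor$. We first analyse an experiment with $2n$ independent examples. All $2n$ inputs form the pool, and the learner predicts the first $n$ labels in order.

Fix a channel $w$ and condition on the multiset of labelled examples. The objects of Lemma 2 are then fixed, and the order of the examples is uniformly random. Write $\mathbb E_t$ for $\mathbb E_{\mu_{A_t}}$, and put $\kappa=\rho q^k$. The assumption on $\ell$ gives $\kappa\ge1$ and $q\ge1$.

**Step 1: splitting the modes.** Let $Y=\{1,\dots,k\}$ and $Z=\{k+1,\dots,2k\}$. For even $M$, put $u(\omega)=u^*=1$ and $p=\ell$. For odd $M$, put $p=B^2$ and
$$G=I+B^2\,\mathbb E_\pi x_Mx_M^\top,\qquad u(\omega)=B\,G^{-1/2}x_M,\qquad u^*=G^{1/2}w_M/B .$$
In both cases $\phi_{[M]}=\langle u^*,u\rangle\phi_Y\phi_Z$ and $p\ge\ell$. Also
$$\|u^*\|^2\le2,\qquad\|u\|^2\le p,\qquad\mathbb E_\pi uu^\top\preceq I,\qquad\|\mathbb E_tuu^\top\|\le\kappa\ell. \tag{8}$$
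For odd $M$, the last bound follows from $\rho B^2=\rho q\ell\le\kappa\ell$.

Set $P_\emptyset=\psi_\emptyset=1$. For sets $U,S$ with $|U|+|S|\le k$ and any Hilbert-valued function $\zeta$,
$$\big\|\mathbb E_t[\psi_U\otimes P_S\otimes\zeta]\big\|^2\lesssim\kappa\,\mathbb E_t\|\zeta\|^2, \tag{9}$$
where polynomials carry the norm $\|\cdot\|_{\alpha^*}$. To see this, expand $P_S$ by (2) and absorb the factors $\phi$ into $\zeta$. Then apply (T4) to each $\psi_U\otimes\psi_{U'}$ with $U'\subseteq S$. Its second-moment matrix has norm $O(\rho q^k)$, or $1\le\kappa$ when both sets are empty.

The learner plays all the games of Steps 2 and 3 at once, using Lemma 1. None of these games depends on $w$.

**Step 2: the auxiliary games.** For $\emptyset\ne U\subseteq Y$, put
$$W^U_t=\sum_{s\le t}g_s\,\mathbb E_s\big[(u\otimes\psi_U)\,\phi_{Y\setminus U}\,\phi_Z\big].$$
Define $W_t^U$ for $\emptyset\ne U\subseteq Z$ symmetrically. We show that, for every order of the examples and every $t\le n$,
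$$\|W_t^U\|^2\lesssim n\kappa p\ln d. \tag{10}$$

It suffices to treat $U\subseteq Y$. Play the game
$$F_s\big((\Theta,\alpha),\beta\big)=\mathbb E_s\big[\langle\Theta,u\otimes\psi_U\rangle\,P_{Y\setminus U}(\alpha)\,P_Z(\beta)\big].$$
Fix any $\Theta^*$ of Frobenius norm $1$, and put $\zeta=\langle\Theta^*,u\otimes\psi_U\rangle$. At the point $((\Theta^*,\alpha^*),\alpha^*)$, the left side of Lemma 1 is $\langle\Theta^*,W^U_t\rangle$.

Perturbing the second group gives the polynomial $\mathbb E_s[\zeta\phi_{Y\setminus U}P_Z]$. By (9), its squared norm is $O(\kappa\,\mathbb E_s\zeta^2)$. Perturbing the first group gives
$$\mathbb E_s[\zeta\phi_ZP_{Y\setminus U}]+\mathbb E_s\big[\langle\Theta-\Theta^*,u\otimes\psi_U\rangle\,P_{Y\setminus U}\,\phi_Z\big].$$
The first summand again has squared norm $O(\kappa\,\mathbb E_s\zeta^2)$. By (T5), (9) and (8), the second has squared norm at most a constant times
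$$\ell^{-1}\big\|\mathbb E_s[\psi_U\otimes P_{Y\setminus U}\otimes u\phi_Z]\big\|^2\lesssim\kappa p/\ell .$$

Viewing $\Theta^*$ as a matrix, we have $\zeta^2\le p\|\Theta^*\psi_U\|^2$. The covariance bound of Lemma 2 now gives
$$\sum_{s\le n}\mathbb E_s\zeta^2\le2n\,\mathbb E_\pi\zeta^2\le2np/\ell .$$
Lemma 1 therefore yields
$$\langle\Theta^*,W_t^U\rangle\lesssim\lambda n\kappa p/\ell+\ell\ln d/\lambda$$
for all unit $\Theta^*$ simultaneously. The rate $\lambda=\ell\sqrt{\ln d/(n\kappa p)}$ proves (10).

**Step 3: the main game.** Define the vector-valued polynomials
$$\tau_s(\alpha,\beta)=\mathbb E_s[u\,P_Y(\alpha)P_Z(\beta)],\qquad T_t=\sum_{s\le t}g_s\tau_s,$$
and play the game $F_s=\langle T_{s-1},\tau_s\rangle$. Let $Q_t=\|T_t(\alpha^*,\alpha^*)\|^2$. By (T4) and (8), $\|\tau_s(\alpha^*,\alpha^*)\|^2\le\kappa\ell$. Expanding the square gives
$$Q_t\le n\kappa\ell+2\sum_{s\le t}g_sF_s(\alpha^*,\alpha^*). \tag{11}$$

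We bound the perturbation of the first group; the second is symmetric. We have
$$F_s(\cdot,\alpha^*)=\mathbb E_s\big[P_Y\,\phi_Z\,\langle T_{s-1}(\cdot,\alpha^*),u\rangle\big].$$
By (T5) and (9),
$$\|F_s(\cdot,\alpha^*)\|_{\alpha^*}^2\lesssim\kappa\,\mathbb E_s\big\|\langle T_{s-1}(\cdot,\alpha^*),u\rangle\big\|^2_{\alpha^*}. \tag{12}$$

Given the first $s-1$ rounds, $T_{s-1}$ is fixed and $A_s$ is uniform among more than $n$ remaining inputs. The conditional mean of $\mathbb E_suu^\top$ is thus at most $2I$. Hence the conditional mean of (12) is $O(\kappa\|T_{s-1}(\cdot,\alpha^*)\|^2_{\alpha^*})$, where the squared norm is summed over coordinates. By (2),
$$T_{s-1}(\cdot,\alpha^*)=T_{s-1}(\alpha^*,\alpha^*)+\sum_{\emptyset\ne U\subseteq Y}(I\otimes\Gamma_U)W^U_{s-1}.$$
By (10), its squared norm is $O(Q_{s-1}+n\kappa p\ln d)$.

Let $\bar Q=\max_{t\le n}\mathbb EQ_t$, where the expectation is over the order of the examples. It is finite. Equation (11) and Lemma 1 give
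$$\bar Q\le C\Big(n\kappa\ell+\lambda n\kappa\big(\bar Q+n\kappa p\ln d\big)+\frac{\ell\ln d}\lambda\Big)$$
with $C$ depending only on $M$. Choose $\lambda=\sqrt{\ell/p}/(2Cn\kappa)$. Since $\ell\le p$, the coefficient of $\bar Q$ on the right is at most $1/2$. For both parities of $M$, it follows that
$$\bar Q\lesssim n\kappa\sqrt{\ell p}\,\ln d=n\,\rho B^M\ell^{1-M/2}\ln d .$$

**Step 4: counting mistakes.** We have $\sum_{t\le n}g_tf_w(A_t)=\langle u^*,T_n(\alpha^*,\alpha^*)\rangle$. Therefore
$$\mathbb E\Big|\sum_{t\le n}g_tf_w(A_t)\Big|\le\sqrt{2\bar Q}\lesssim\sqrt{n\,\rho B^M\ell^{1-M/2}\ln d}.$$
The final bound does not depend on the pool, so it holds unconditionally. The predictions do not depend on $w$, so the triangle inequality extends it to every $f\in\mathcal F_B$. By (1) and $n\ge m/2$, the expected fraction of mistakes satisfies the bound in the theorem.

**Step 5: the classifier.** Draw $t$ uniformly from $[n]$. Given a test input $A$, form the pool from $A$ and the first $2n-1\le m$ training inputs. Run the prediction rule on the first $t-1$ training examples, and output its next prediction, made on $A$.

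Inserting the test example at position $t$ produces $2n$ independent examples. The expected error of this classifier is therefore the expected fraction of mistakes bounded in Step 4. Lemmas 1 and 2 give the running time. ∎

### B.4 Proof of Corollary 1

For each mode $j$, apply (T2) to the vectors that occur in that mode of the pool. List them in sorted order, so that the resulting matrix $G_j$ does not depend on the order of the pool. Replace
$$x_j\ \text{ by }\ (G_j^+)^{1/2}x_j/\sqrt{2d},\qquad w_j\ \text{ by }\ \sqrt{2d}\,G_j^{1/2}w_j .$$
Inner products on the pool are unchanged, and the new features have norm at most $1$. Bounded embeddings give $w_j^\top G_jw_j\le1$, so the new weights have norm at most $\sqrt{2d}$. The proof of Theorem 1 conditions on the pool and uses the channel only there. It therefore applies with $B^2=2d$ and $\rho=1$. ∎

### B.5 Proof of Theorem 2

Apply (T3) with $H^1_{v,c}=a_cH_{v,c}$ and $H^j=H$ for $j\ge2$. By the separation theorem, the tensor with entries $\sum_ca_c\prod_jH_{v_j,c}$ lies in $C_M$ times the absolutely convex hull of the tensors $w_1\otimes\cdots\otimes w_M$ with $w_j\in\{\pm1\}^N$. Each such tuple is a channel with $B=\sqrt N$. Hence $f/C_M\in\mathcal F_{\sqrt N}$, and Theorem 1 applies with margin $\gamma/C_M$. ∎

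### B.6 Proof of Theorem 3

We may assume $\Lambda>0$. Partition $[-1,1]^h$ into $J=\lceil2\Lambda/(\varepsilon\gamma)\rceil^h$ equal cubes, and move each $H_v$ to the centre of its cube. The resulting function $\tilde f$ is within $\varepsilon\gamma$ of $f$, so $\mathcal L^\gamma_{\mathcal D}(\tilde f)\le\mathcal L^\gamma_{\mathcal D}(f)+\varepsilon$.

Expand $\tilde f$ according to the cubes containing the $M$ embeddings. This writes it as a combination of $J^M$ channels with $w_j\in\{0,1\}^N$ and coefficients in $[-1,1]$. Thus $\tilde f/J^M\in\mathcal F_{\sqrt N}$, and Theorem 1 applies with margin $\gamma/J^M$. ∎

### B.7 Proof of Theorem 4

Suppose such a learner exists. Put $\theta=M/2-\delta(M/2-1)$, so that $\theta>1$. Decreasing $\varepsilon$ if necessary, assume $\theta-\varepsilon>1$.

Build an example from a stream of XOR samples as follows. Read one sample $(e_1,y)$, then read on until $K-1$ further samples with the sign $y$ have appeared. Output these $K$ hyperedges with the label $y$. Given $w$, successive examples are independent and identically distributed. The expected number of samples used for one example is
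$$1+(K-1)\sum_{\sigma=\pm1}\frac{\Pr[y=\sigma]}{\Pr[y=\sigma]}\le2K .$$
By Markov's inequality, $200K(m+1)$ samples produce $m+1$ examples with probability at least $0.99$. For large $N$ this is at most $N^{\theta-\varepsilon/2}$ samples.

Call an example *bad* if it repeats a hyperedge or places a node in more than $R_0=\lceil\ln^2N\rceil$ hyperedges. Each sign has probability at least $1/50$. Given $w$ and $y$, the hyperedges are therefore independent, each with density at most $50$ relative to the uniform distribution. Since $K\le N$, an example is bad with probability at most
$$\eta=\frac{50K^2}{\binom NM}+\frac{N(50M)^{R_0}}{R_0!}.$$
As $M\ge3$, we have $(m+1)\eta=O(KN^{-M/2})+o(1)=o(1)$.

The distinguisher rejects if it runs out of samples or meets a bad example. Otherwise it trains the learner on $m$ examples, and accepts if the learner predicts the last label correctly.

In the null case, the last label is uniform and independent of everything the learner sees. The acceptance probability is at most $1/2$.

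In the planted case, fix $w$ and let $f(A)=\frac1K\sum_{e}\prod_{v\in e}w_v$. Each hyperedge of an example, together with the label, is distributed as a planted sample. Since $|f|\le1$, the hinge loss at margin $1$ is $1-\mathbb E[yf(A)]=1/25$. Conditioning on the example not being bad raises it to at most $1/20$ for large $N$. The learner's guarantee applies to this conditional distribution, so the acceptance probability is at least $3/4-0.01-o(1)$.

The advantage exceeds $1/5$ for all large $N$, which contradicts the hypothesis. ∎
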